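# Output-sensitive complexity of multi-objective minmax robust shortest paths with cardinality-constrained uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study whether the robust efficient paths from one start node to all other nodes can be found in time polynomial in the size of input and output, as in the deterministic case. Raith, Schmidt, Schöbel and Thom (2017) asked this for cardinality-constrained uncertainty.

First, we show that the answer is no unless P = NP, already for two objectives of which one is uncertain. This is a case of a converse to Bellman's principle: every monotone path criterion that allows neutral edges and violates the principle becomes intractable when two sum objectives are added.

Second, we determine how much accuracy output-polynomial time costs. For non-negative costs we give an algorithm that is exact in the certain objectives and loses a factor of at most $|V|^{|E|}$ in the uncertain ones. Under the randomized exponential time hypothesis this factor cannot be improved to $2^{|E|^{1-\varepsilon}}$. That holds even for five objectives, one of them uncertain, with all intervals at most 1% of the nominal costs. If the number of certain objectives is unbounded, the same hypothesis also excludes every constant factor in all objectives, again with such short intervals.

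## 1 Multi-objective robust single-source shortest paths

### 1.1 Introduction

A multi-objective shortest path problem can have exponentially many non-dominated cost vectors, so running times are measured against the size of the output. For the deterministic *single-source* problem, in which efficient paths to all nodes are sought, the label setting algorithm of Martins [Mar84] is polynomial in this sense. For a single end node no such algorithm exists unless P = NP, as Bökler et al. showed [BEMM17]. Their instances have large non-dominated sets at intermediate nodes, which the single-source problem counts as output.

Cardinality-constrained uncertainty is due to Bertsimas and Sim [BS03], who proved that it preserves polynomial solvability for one objective. Raith et al. [RSST17] extend their method to several objectives and develop a label setting algorithm for robust paths. They close by asking whether the output-polynomial bound for the single-source problem is preserved as well.

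Labeling algorithms are known to work for general preferences that satisfy Bellman's principle (see, e.g., [PS05]). The principle is also necessary for the correctness of Dijkstra's algorithm [Sob02], and robust efficiency can violate it [RSST18]. These results concern particular algorithms. We are not aware of an earlier answer to the question of [RSST17].

Our contributions are the following. All costs are non-negative.

1. Unless P = NP, Bellman's principle is necessary for *any* output-polynomial algorithm, for monotone criteria with neutral edges combined with two sum objectives (Theorem 8). For cardinality-constrained uncertainty, and for every other non-additive risk term, two objectives in total suffice (Theorem 10).
2. If the certain objectives have to be respected exactly, the best factor attainable for the uncertain ones is $2^{|E|^{1\pm o(1)}}$ (Theorems 12 and 15). The lower bound assumes the randomized exponential time hypothesis and uses five objectives.
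3. Let the number of certain objectives be part of the input. Then the factor $|E|^{1-\varepsilon}$ in all objectives is unattainable unless P = NP (Theorem 14). Under the randomized exponential time hypothesis no constant factor is attainable even for arbitrarily short intervals (Theorem 15).

The results for short intervals show that the guarantee for Martins' algorithm is unstable. Intervals of 1% change the cost of every path by at most 1%, yet they force exponential errors on every output-polynomial algorithm that respects the certain objectives.

The rest of this section fixes the notation. Section 2 treats exact algorithms and Section 3 treats approximation.

### 1.2 Cardinality-constrained uncertainty

Let $G=(V,E)$ be a directed graph with a start node $s$. Parallel edges are allowed. Paths are simple and start in $s$ unless stated otherwise. Vectors are compared componentwise by $\leqq$.

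**Definition 1.** For each edge $e$ and objective $i=1,\dots,k$ let a rational *nominal cost* $\hat c_{e,i}\geqq0$ and a rational *interval length* $\delta_{e,i}\geqq0$ be given. Let $\Gamma_i\in\mathbb N_0$ be the *budget* of objective $i$. The *robust cost* of a path $q$ is the vector $z^R(q)$ with
$$z^R_i(q)=\sum_{e\in q}\hat c_{e,i}+\max\Big\{\sum_{e\in F}\delta_{e,i}: F\subseteq q,\ |F|\leqq\Gamma_i\Big\}.$$
Objective $i$ is *certain* if $\Gamma_i=0$, and *uncertain* otherwise.

We write the data of an edge in an uncertain objective as a pair $(\hat c,\delta)$. For a sequence $X$ of such pairs, $z(X)$ is its robust cost. Concatenation is written $XY$. In all constructions, costs that are not specified are zero.

### 1.3 Output-polynomial algorithms

**Definition 2.** A path $q'$ *weakly dominates* a path $q$ with the same end node if $z^R(q')\leqq z^R(q)$. Paths that weakly dominate each other are *equivalent*. A path is *efficient* if it is equivalent to all paths that weakly dominate it.

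The *single-source problem* asks for a *complete set*, i.e., a set of efficient paths such that every path, to any node, is weakly dominated by one of them. The *output size* $N$ is the number of equivalence classes of efficient paths, summed over all end nodes. An algorithm is *output-polynomial* if its running time is polynomial in $N$ and the input length.

**Definition 3.** A set of paths is an *$(\alpha,\beta)$-approximation* if for every path $q$ it contains a path $q'$ with the same end node such that

- $z^R_i(q')\leqq\alpha\, z^R_i(q)$ for all uncertain objectives, and
- $z^R_i(q')\leqq\beta\, z^R_i(q)$ for all certain objectives.

For approximation algorithms, too, $N$ denotes the output size of the exact problem. Approximations that are exact in some objectives are studied in [BHR+23].

**Remark 4.** All our lower bounds use only one uncertain objective. Point-based and set-based minmax robust efficiency [EIS14] then coincide, so the bounds apply to both concepts.

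### 1.4 Example: A path that is hidden until its last edge

**Example 5.** Let $\Gamma\geqq1$ and $R\in\mathbb N$. Let $X$ be the single pair $((R+1)\Gamma,0)$, let $Y$ consist of $\Gamma$ pairs $(R,1)$, and let $a=(R,1)$. Then
$$z(X)=z(Y),\qquad z(Xa)=z(Ya)+1,$$
because $Y$ has already used up the budget. All pairs satisfy $\delta\leqq\hat c/R$.

One path carrying $X$ can thus weakly dominate many paths carrying $Y$. These do not count towards $N$, although one of them may be needed an edge later.

## 2 Exact algorithms for the single-source problem

We treat the question for general ways of comparing paths, and return to uncertainty sets in Section 2.3.

**Definition 6.** Let $\Sigma$ be a set of edge data. A *criterion* is a reflexive and transitive relation $\preceq$ on the finite sequences over $\Sigma$ with two properties:

- It is *monotone*: $X\preceq Xa$ for all sequences $X$ and all $a\in\Sigma$.
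- There is a *neutral* datum, whose insertion at any position gives an equivalent sequence.

The criterion has the *Bellman property* if $X\preceq Y$ implies $Xa\preceq Ya$ for all $a\in\Sigma$.

Paths are compared by their sequences of edge data, and Definition 2 carries over. Several criteria are combined by requiring $\preceq$ in each of them. This preserves the Bellman property. Non-negative sum objectives and bottleneck objectives have the property.

### 2.1 Label setting for criteria with the Bellman property

The following is Martins' algorithm in abstract form. We include the standard argument for completeness.

> **Algorithm 1: Label setting**
>
> **Input:** a graph with edge data, a start node $s$, a criterion $\preceq$
>
> **Output:** a complete set, given by the permanent labels
>
> 1. Create a temporary label for the path without edges.
> 2. While temporary labels exist, remove a $\preceq$-minimal one, say $q$ with end node $v$. If a permanent label $p$ at $v$ satisfies $p\preceq q$, discard $q$. Otherwise make $q$ permanent and create a temporary label $qe$ for each edge $e$ leaving $v$.

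**Lemma 7.** If $\preceq$ has the Bellman property and can be tested in polynomial time, Algorithm 1 finds a complete set in output-polynomial time.

*Proof.* A label that returns to a node is discarded by monotonicity, so permanent labels are paths.

Before each iteration, and at the end, the following holds: if a path $r$ is not weakly dominated by a permanent label, then some temporary label is $\preceq r$. To see this, let $r'$ be the shortest prefix of $r$ that is not weakly dominated by a permanent label. If $r'$ has no edge, it is temporary. Otherwise $r'=r''e$, and $p\preceq r''$ for a permanent label $p$ at the end of $r''$. Then $pe\preceq r'\preceq r$, and $pe$ is still temporary by the choice of $r'$.

Now suppose that $q$ is made permanent although a path $r$ to the same node is strictly better. No permanent label weakly dominates $r$, since $q$ is not discarded. Hence a temporary label is strictly better than $q$, which contradicts the choice of $q$.

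The permanent labels are therefore efficient, and those at one node are pairwise inequivalent. So at most $1+N|E|$ labels are created. At the end no temporary label is left, so the permanent labels form a complete set. ∎

### 2.2 Criteria without the Bellman property

**Theorem 8.** Let $\preceq$ be a fixed criterion without the Bellman property. Unless P = NP, the single-source problem for $\preceq$ and two sum objectives has no output-polynomial algorithm. This holds even on acyclic graphs with at most four classes of efficient paths at each node.

Thus, if P ≠ NP, a criterion that can be tested in polynomial time admits such an algorithm if and only if it has the Bellman property.

*Proof.* Fix $X,Y,a$ with $X\preceq Y$ and $Xa\not\preceq Ya$. By inserting neutral data we may assume that $X$ and $Y$ are non-empty. Let positive integers $w_1,\dots,w_m$ with sum $2W$ be an instance of PARTITION.

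As in [BEMM17], we use a chain of choices and two extra routes that dominate all unsuccessful choices. In addition, we hide the chain behind $X$. The graph consists of

- a path from $s$ to a node $x$ carrying $X$, and a path from $s$ to a node $l_0$ carrying $Y$;
- for $i=1,\dots,m$, two edges $(l_{i-1},l_i)$ with sum costs $(w_i,0)$ and $(0,w_i)$, and an edge $(x,l_i)$;
- two extra edges $(l_0,l_m)$ with sum costs $(W+1,0)$ and $(0,W+1)$;
- an edge $(l_m,t)$ carrying $a$.

All unspecified data are neutral.

At each of $l_1,\dots,l_m$ the direct path via $x$ weakly dominates all others. Every other node except $t$ is reached by only one path. At $t$, all paths via $x$ are weakly dominated by the one with sum costs $(0,0)$. Each path via $l_0$ either has sum costs $(W,W)$ or is weakly dominated by a path using an extra edge. So there are at most four classes.

If a partition exists, there is a path to $t$ via $l_0$ with sum costs $(W,W)$. Any path weakly dominating it avoids $x$, since $Xa\not\preceq Ya$, and has both sum costs at most $W$. It therefore describes a partition. An output-polynomial algorithm would find such a path in polynomial time. ∎

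### 2.3 Consequences for uncertain shortest path problems

**Definition 9.** A *risk term* is a real function $\sigma$ on finite sequences of risk data that vanishes on the empty sequence, does not decrease when a datum is appended, and ignores a neutral datum. It defines the objective
$$z(q)=\sum_{e\in q}\hat c_e+\sigma\big((d_e)_{e\in q}\big),$$
where $d_e$ is the risk datum of $e$. It is *additive* if $\sigma(d_1\dots d_r)=\sum_j\sigma(d_j)$ for all sequences.

An additive risk term gives a deterministic problem. The following ones are not additive:

- the sum of the $\Gamma\geqq1$ largest interval lengths;
- a bound $D>0$ on the total deviation, $\min\{D,\sum_e\delta_e\}$;
- ellipsoidal uncertainty, $(\sum_e\delta_e^2)^{1/2}$;
- two or more discrete scenarios, $\max_\xi\sum_e\delta_e^\xi$.

**Theorem 10.** Let $\sigma$ be a fixed non-additive risk term. Unless P = NP, the single-source problem with the objective $z$ and one certain objective has no output-polynomial algorithm. For cardinality-constrained uncertainty this holds for every fixed $\Gamma\geqq1$, even if $\delta_e\leqq\rho\,\hat c_e$ for all $e$, for any fixed $\rho>0$.

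*Proof.* There are a sequence $U$ and a datum $d$ with $\sigma(Ud)\neq\sigma(U)+\sigma(d)$. Give them nominal cost zero, and let $a$ be the edge datum obtained from $d$. Let $U'$ be a single edge with neutral risk datum and rational nominal cost $c\geqq0$.

- If $\sigma(Ud)<\sigma(U)+\sigma(d)$, choose $\sigma(Ud)-\sigma(d)<c\leqq\sigma(U)$ and set $(X,Y)=(U',U)$.
- Otherwise choose $\sigma(U)\leqq c<\sigma(Ud)-\sigma(d)$ and set $(X,Y)=(U,U')$.

In both cases $z(X)\leqq z(Y)$ and $z(Xa)>z(Ya)$. For the last statement of the theorem we use Example 5 with $R\geqq1/\rho$ instead.

Fix a rational $\Delta$ with $0<\Delta<z(Xa)-z(Ya)$. In the graph of Theorem 8, remove the first sum objective and add its costs, multiplied by $\Delta/W$, to the nominal costs. This preserves weak dominance, so there are still at most four classes at each node.

A partition gives a path to $t$ with cost $(z(Ya)+\Delta,\,W)$. Any path weakly dominating it avoids $x$ and has both original sum costs at most $W$. So it describes a partition. ∎

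This answers the question of [RSST17]. We can also say which further budgets have to be added to the output to restore tractability. Let $z_\gamma$ denote the robust cost for budget $\gamma$.

**Corollary 11.** Let $\mathcal B\subset\mathbb N_0$ be finite and non-empty, and assume P ≠ NP. The single-source problem for the objectives $(z_\gamma)_{\gamma\in\mathcal B}$ and two certain objectives has an output-polynomial algorithm if and only if $\mathcal B=\{0,1,\dots,\Gamma\}$ for some $\Gamma$.

*Proof.* For $a=(\hat c,\delta)$ and $\gamma\geqq1$ we have the well-known recursion (see, e.g., [ACF+13])
$$z_\gamma(Xa)=\hat c+\max\{z_\gamma(X),\,z_{\gamma-1}(X)+\delta\}.$$
It gives the Bellman property for $\mathcal B=\{0,\dots,\Gamma\}$, so Lemma 7 applies.

Otherwise some $\gamma\geqq1$ lies in $\mathcal B$ while $\gamma-1$ does not. If $\gamma=1$, let $X=(1,0)$ and $Y=(0,1)$. If $\gamma\geqq2$, let $X$ consist of $\gamma-1$ pairs $(0,2)$, and obtain $Y$ by replacing one of them by two pairs $(0,1)$. Then $X$ and $Y$ have equal costs for all budgets except $\gamma-1$. But $z_\gamma(Xa)=z_\gamma(Ya)+1$ for $a=(0,2)$, so Theorem 8 applies. ∎

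## 3 Approximation algorithms for the single-source problem

For fixed $k$, a $(1+\varepsilon,1+\varepsilon)$-approximation can be found in polynomial time by applying the scheme of [PY00] to each deterministic subproblem of [RSST17]. We study the two cases this leaves open: the certain objectives are to be kept exact, or $k$ is part of the input. Without uncertainty, Algorithm 1 solves both exactly.

### 3.1 An algorithm with an exponential ratio

**Theorem 12.** For any number of objectives and any budgets, a $(|V|^{|E|},1)$-approximation can be found in output-polynomial time.

*Proof.* Consider an uncertain objective $i$. Let $b_i(q)$ be the largest value $\hat c_{e,i}+\delta_{e,i}$ on $q$, or $0$ if $q$ has no edge. Then
$$b_i(q)\leqq z^R_i(q)\leqq|V|\,b_i(q).$$
Sort the values $\hat c_{e,i}+\delta_{e,i}$, together with $0$, increasingly. Start a new group whenever a value exceeds $|V|$ times its predecessor. Let $\kappa_i(q)$ be the number of the group containing $b_i(q)$. This is a bottleneck objective, and it has two properties:

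1. If $\kappa_i(q')>\kappa_i(q)$, then $z^R_i(q')\geqq b_i(q')>|V|\,b_i(q)\geqq z^R_i(q)$.
2. If $\kappa_i(q')\leqq\kappa_i(q)$, then $b_i(q')\leqq|V|^{|E|-1}b_i(q)$, and hence $z^R_i(q')\leqq|V|^{|E|}z^R_i(q)$.

Replace every uncertain objective by $\kappa_i$ and run Algorithm 1. By property 1, weak dominance in the original problem implies weak dominance in the new one. So the new output size is at most $N$, and Lemma 7 bounds the running time. Property 2 gives the ratio. ∎

### 3.2 A polynomial lower bound for all objectives

Our reductions start from the following form of 3-SAT.

**Notation 13.** Let a 3-CNF formula with $\nu$ variables be given. Let $V_1,\dots,V_h$ be sets that cover the variables, such that each clause lies within one of them.

- The set $O_i$ of *options* consists of the assignments to $V_i$ that satisfy all clauses within $V_i$.
- We write $O$ for the disjoint union of the $O_i$, and $n=|O|$. We assume that no $O_i$ is empty.
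- Two options from different sets are in *conflict* if they disagree on a variable.
- A *selection* contains one option from each $O_i$. A *solution* is a selection without conflicts.

Solutions correspond bijectively to satisfying assignments.

**Theorem 14.** Let $0<\varepsilon<1$ and let $k$ be part of the input. Unless P = NP, no output-polynomial algorithm finds an $(|E|^{1-\varepsilon},\beta)$-approximation, however large the finite value $\beta$ is. This holds even on acyclic graphs with one uncertain objective, whose budget is $1$.

*Proof.* Take one set $V_i$ per clause. Objective 1 is uncertain, and there is one certain objective for each option.

We create $L$ chains $l^j_0,\dots,l^j_h$ for $j=1,\dots,L$. We set $l_h^0=s$ and regard a further node $t=l_0^{L+1}$ as chain $L+1$. The edges are:

- for each $x\in O_i$ and $j=1,\dots,L$, an edge $(l^j_{i-1},l^j_i)$ with cost $1$ in objective $x$;
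- for $j=1,\dots,L+1$, a link $(l_h^{j-1},l_0^j)$ with data $(0,1)$;
- a bypass with data $(j,0)$ from $s$ to every node of chain $j$, for $j=1,\dots,L+1$;
- for each conflict $\{x,y\}$, an edge from $s$ to a common hub node, with cost $1$ in objectives $x$ and $y$;
- an edge without costs from the hub to every node of the chains $1,\dots,L+1$.

Suppose there is no solution, and let $q$ end in chain $j$. If $q$ visits the hub or runs through all of one of the chains $1,\dots,L$, it has cost at least $1$ in two conflicting options. Then a two-edge path via the hub weakly dominates it.

Otherwise $q$ starts with a bypass into chain $j$, or it has nominal cost at least $j-1$ and uses a link. Then $z_1^R(q)\geqq j$, and the bypass to its end node weakly dominates it. Hence $N\leqq(n^2+1)|V|$. Moreover, every path to $t$ has $z_1^R\geqq L+1$ or positive cost in two conflicting options.

If $S$ is a solution, the path that follows $S$ in every chain has $z_1^R=1$ and cost zero in all options outside $S$. An $(L,\beta)$-approximation then contains a path to $t$ with $z_1^R\leqq L$ and cost zero outside $S$.

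We have $|E|\leqq ML$ for some $M$ polynomial in the length of the formula. So $L=\lceil M^{1/\varepsilon}\rceil$ gives $|E|^{1-\varepsilon}\leqq L$. Run the algorithm for the time it may take when $N\leqq(n^2+1)|V|$. If it does not stop, a solution exists. If it stops, its paths to $t$ show which case holds. ∎

### 3.3 Exponential lower bounds

The *randomized exponential time hypothesis* (rETH) states that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT in time $O(2^{\varepsilon\nu})$. We use the following theorem of Calabro et al. [CIKP08]: if 3-CNF formulas with at most one satisfying assignment can be decided in time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$, then rETH fails.

**Theorem 15.** Assume rETH and fix $\rho>0$. Consider acyclic instances in which only objective 1 is uncertain, under either one of the following restrictions:

- (i) $\Gamma_1=1$;
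- (ii) $\delta_{e,1}\leqq\rho\,\hat c_{e,1}$ for all $e$, with $\Gamma_1$ part of the input.

No output-polynomial algorithm finds a $(2^{|E|^\theta},\beta)$-approximation in the following cases:

- (a) $k=5$, $\beta=1$ and $0<\theta<1$;
- (b) $k$ is part of the input, $1\leqq\beta<g+1$ and $0<\theta<1/g$, for any fixed integer $g\geqq1$.

Part (a) shows that Theorem 12 is optimal up to a factor $|E|^{o(1)}$ in the exponent. Part (b) excludes every constant ratio.

The idea is as follows. We take a graph in which one good path is hard to find, and replace each edge by a *lock*. A lock can be passed cheaply and correctly only if its edge lies on the good path. Other paths become slightly more expensive, so the good path of a second, slightly more expensive copy can dominate them. That copy is in turn hidden by a third one, and so on. The output stays small, while the first substitute for the good path that is easy to find is exponentially expensive.

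#### 3.3.1 Locks

We first fix the costs in the uncertain objective. The penalty for avoiding one lock has to exceed everything that the good path pays afterwards.

**Lemma 16.** Let $\eta\geqq1$. Under either restriction (i) or (ii) there are a budget, non-empty sequences $A_p,B_p$ and single pairs $\bar A_p$, for $p=1,\dots,\eta$, all with integer data, such that the following holds. With $P_p=A_1B_1\cdots A_pB_p$ and $Z=z(P_\eta)\geqq1$, we have for all $p$
$$z(P_{p-1}\bar A_p)=z(P_{p-1}A_p),\tag{1}$$
$$z(P_{p-1}\bar A_pB_p)\geqq Z+1.\tag{2}$$

*Proof.* (i) Take $A_p=B_p=(0,\,2^\eta-2^{\eta-p})$ and $\bar A_p=(2^{\eta-p},0)$. Both sides of (1) equal $2^\eta-2^{\eta-p}$. The left side of (2) is $2^\eta=Z+1$.

(ii) Let $R=\lceil1/\rho\rceil$ and $K=2(R+1)\eta+1$. Put $m_p=K^{\eta-p}$ for $p\leqq\eta$, $m_{\eta+1}=0$ and $\Gamma_1=m_1$. We say that the pair $(Rj,j)$ has *type* $j$.

- $A_p$ consists of $m_p$ pairs of type $p$.
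- $B_p$ consists of $m_p-m_{p+1}$ pairs of type $\eta$ and $m_{p+1}$ pairs of type $p$.
- $\bar A_p=(Rpm_p+m_p,\,0)$.

The $\Gamma_1$ largest interval lengths of $P_p$ are $\Gamma_1-m_{p+1}$ values $\eta$ and $m_{p+1}$ values $p$. This also holds for $p=0$ if we pad with zeros. Appending $A_p$ to $P_{p-1}$ therefore raises their sum by $m_p$, which gives (1).

The sequence $P_{p-1}\bar A_pB_p$ has the same $\Gamma_1$ largest interval lengths as $P_p$, so it costs $z(P_p)+m_p$. Fewer than $2m_p/(K-1)$ pairs follow $P_p$ in $P_\eta$, and each adds at most $(R+1)\eta$. Hence $Z<z(P_p)+m_p$, and (2) follows by integrality. ∎

The graph to be locked is obtained by the recursive construction of Kasperski and Zieliński [KZ09]. It comes with edge sets that we call *tests*.

The graph $H_0$ is a single edge, which forms its only test. The graph $H_{g+1}$ has nodes $v_0,\dots,v_h$ and, for each option $x\in O_i$, a copy of $H_g$ from $v_{i-1}$ to $v_i$. For each conflict $\{x,y\}$, the union of any test in the copy for $x$ and any test in the copy for $y$ is a test of $H_{g+1}$.

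The edges of $H_g$ correspond to the tuples in $O^g$, and there are at most $n^{2^{g+1}-2}$ tests. Every source-sink path has $\eta=h^g$ edges. Each edge has the same position on all such paths, which we call its *depth*.

**Lemma 17.** If $S$ is a solution, the edges in $S^g$ form a source-sink path of $H_g$ that contains at most one edge of each test. If there is no solution, every source-sink path contains $2^g$ edges of some test.

*Proof.* We use induction on $g$; the case $g=0$ is clear. For each conflict $\{x,y\}$, the path for $S$ visits at most one of the two copies. If there is no solution, every path visits the copies for two conflicting options, and we unite the two tests given by induction. ∎

Now apply Lemma 16 with $\eta=h^g$. Replace each edge $e=(u,v)$ of $H_g$, of depth $p$, by a *lock* with new nodes $l_0,\dots,l_h$. The lock consists of

- an *entry path* from $u$ to $l_0$ carrying $A_p$;
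- for $i=1,\dots,h$, an *option edge* $(l_{i-1},l_i)$ for each $y\in O_i$ such that the tuple $e$ has no component in $O_i\setminus\{y\}$;
- *bypass edges* $(u,l_1),\dots,(u,l_h)$, each carrying $\bar A_p$;
- an *exit path* from $l_h$ to $v$ carrying $B_p$.

The routes from $l_0$ to $l_h$ are exactly the selections that contain all components of $e$.

#### 3.3.2 Guards

A *guarded network* consists of $s$ and disjoint *units*. Each unit $C$ has an end node $b_C$ and is of one of two kinds.

- A *stub* is the node $b_C$ with one edge $(s,b_C)$.
- A *copy* with *scale* $\mu>0$ is a locked graph with sink $b_C$, in which all data of objective 1 are multiplied by $\mu$. A *start edge* with data $(\mu Z,0)$ leads from $s$ to its source. Certain costs occur only on the start edge, on option edges, and on the last edges of exit paths.

Each copy has some other units as its *guards*, and this relation is acyclic. For each guard $C'$ of $C$ there are edges without costs from $b_{C'}$ to all nodes of $C$.

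Consider a path that begins with the start edge of a copy and stays in that copy. We call it

- *late* if it has passed completely through some lock using a bypass edge;
- *wrong* if in some lock it uses $h$ option edges that do not form a solution.

Suppose that $S$ is the only solution. The *key path* $q_C$ of a copy consists of the start edge and the locks of the edges in $S^g$, each passed via its entry path and the option edges of $S$. The key path of a stub is its edge. With $\lambda=1+1/(2Z)$, a copy with scale $\mu$ satisfies
$$z_1^R(q_C)=2Z\mu,\qquad z_1^R(q)\geqq2Z\lambda\mu\quad\text{for every late path }q.\tag{3}$$
The inequality is (2), applied to the first bypassed lock.

**Lemma 18.** Let there be exactly one solution. Suppose that for every late or wrong path $q$ of a copy there is a guard $C'$ of that copy with $z^R(q_{C'})\leqq z^R(q)$. If there are $U$ units, then $N\leqq(U+2)|V|$.

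*Proof.* Call a path within a copy *regular* if it is neither late nor wrong. In every lock that it has completed, its option edges form the solution $S$. So that lock belongs to an edge in $S^g$, and up to its last node of $H_g$ the path is a prefix of $q_C$.

It follows that at each node two paths suffice to weakly dominate all regular paths of the copy:

- At a node of $H_g$ or of an entry path there is at most one regular path.
- At $l_i$ with $i\geqq1$, all regular paths have the same cost in objective 1, by (1). The one that ends with the bypass edge to $l_i$ weakly dominates them.
- At an inner node of an exit path, at most one regular path uses the entry path of that lock. The others are weakly dominated by the one that uses the bypass edge to $l_h$.

Now let $q$ be any path to a node $v\neq s$. Let $C$ be the first unit it visits and $q'$ its longest prefix ending in $C$. If $q$ leaves $C$, it passes through units each of which guards the next. In that case $v$ can be reached from $b_C$ at no cost, via their end nodes.

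If $q'$ is late or wrong, the key path of a guard of $C$, continued to $v$ at no cost, weakly dominates $q$. Otherwise there are two possibilities. Either $q'=q_C$, and then $q_C$ continued at no cost weakly dominates $q$. Or $q$ is a regular path of $C$. So $U+2$ paths weakly dominate all paths to $v$. ∎

The next lemma collects what the two constructions have to provide.

**Lemma 19.** Fix $g\geqq1$, $\beta\geqq1$ and $0<\theta<1/g$. Suppose that for each instance of Notation 13 and each $L\in\mathbb N$ we can build a guarded network with a node $t$ and a vector $y$ such that:

1. It has at most $ML^g$ edges, where $M=f(h)n^c$, and it is built in time $f(h)(n+\nu+L)^c$. The constant $c$ does not depend on $h$.
2. If there is exactly one solution, the assumption of Lemma 18 holds, and some path to $t$ has $z_1^R=2Z$ and certain costs $\leqq y$.
3. If there is no solution, every path to $t$ has $z_1^R\geqq2Z\cdot2^{-g}\lambda^L$ or exceeds $\beta y$ in a certain objective.

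Then an output-polynomial $(2^{|E|^\theta},\beta)$-approximation algorithm for these networks contradicts rETH.

*Proof.* Take a formula with at most one satisfying assignment. For a constant $m\geqq4$, split its variables into $m$ groups of size at most $\lceil\nu/m\rceil$. Let the sets $V_i$ be all unions of three groups. Then $h=\binom m3$ is constant and $n\leqq h\,2^{3\lceil\nu/m\rceil}$.

Let $L$ be the least integer greater than $(2Z(g+M))^{1/(1-g\theta)}$. Since $\log_2\lambda\geqq1/(2Z)$,
$$\log_2(2^{-g}\lambda^L)\geqq\frac L{2Z}-g>(g+M)L^{g\theta}-g\geqq|E|^\theta.$$

Run the algorithm for the time it may take when $N\leqq(U+2)|V|$. Accept if it returns a path to $t$ with $z_1^R<2Z\cdot2^{-g}\lambda^L$ and certain costs $\leqq\beta y$. By property 2 and Lemma 18, we accept if the formula is satisfiable. By property 3, we do not accept otherwise.

The number $Z$ does not depend on $n$. So for fixed $m$ the total time is $O((n+\nu)^{c'})$, with $c'$ independent of $m$. As $m$ is arbitrary, this contradicts rETH by [CIKP08]. ∎

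#### 3.3.3 Five objectives

*Proof of Theorem 15(a).* We first encode the conflicts by numbers. For each pair $i<i'$ and each variable in $V_i\cap V_{i'}$, reserve one ternary digit. In this digit, an option in $O_i$ has its value of the variable, an option in $O_{i'}$ has one minus its value, and all other options have $0$.

This defines a number $w_x$ for each option. Let $W$ be the number with all digits $1$. No carries occur in a selection, so it is a solution exactly if its numbers sum to $W$. Put
$$\omega(x)=(w_x,\,W-w_x),\qquad\omega^*=(W,\,(h-1)W),\qquad D=hW+1.$$
The vectors $\omega(x)$ of a solution sum to $\omega^*$. Those of any other selection exceed $\omega^*$ by at least $1$ in one component.

*Construction.* We take $g=1$, so the locks correspond to options. For $j=0,\dots,L$ define cost vectors for objectives $2,\dots,5$ by
$$y^j=\Big(\omega^*\sum_{r=j}^{L-1}D^r,\ \ \omega^*\sum_{r=jh}^{Lh-1}D^r\Big).$$
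There are copies $j=1,\dots,L$, with scales $\lambda^{j-1}$. In copy $j$,

- the start edge costs $y^j$;
- the last edge of the lock for option $x$ costs $D^{j-1}\omega(x)$ in objectives 2 and 3;
- an option edge for $x$ in a lock of depth $p$ costs $D^{jh-p}\omega(x)$ in objectives 4 and 5.

Unit $L+1$ is a stub with nominal cost $2Z\lambda^L$ in objective 1. For $i=4,5$ there is a further stub with cost $y^0_i+1$ in objective $i$. The guards of copy $j$ are unit $j+1$ and these two stubs. Let $t$ be the end node of copy 1, and $y=y^0$. Property 1 of Lemma 19 is clear.

Both components of $\omega^*\sum_{r<r_0}D^r$ are smaller than $D^{r_0}$. This gives the following fact, for the pair of objectives 2, 3 and for the pair 4, 5.

$(*)$ Suppose a path has paid $D^r\omega^*$ for all exponents $r>r_0$ occurring in $y^0$, and $D^{r_0}$ times the vector of a selection that is not a solution. Then it exceeds $y^0$ by at least $1$ in one of the two objectives.

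*Property 2.* The key path of unit $j$ has certain costs $y^{j-1}$. For $j=1$ this gives the required path to $t$. By (3), the key path of unit $j+1$ costs no more than any late path of copy $j$.

If a path is wrong but not late, it has followed the solution in all locks before its first wrong lock. By $(*)$ it costs at least as much as the stub for objective 4 or the stub for objective 5.

*Property 3.* A path to $t$ that starts with a stub has $z_1^R\geqq2Z\lambda^L$ or exceeds $y^0$. Any other path to $t$ runs through its first copy from source to sink. The locks it passes there form a selection, which is not a solution. By $(*)$ it exceeds $y^0$ in objective 2 or 3.

Lemma 19 completes the proof. ∎

#### 3.3.4 Arbitrarily many objectives

For $\beta>1$, the two stubs that guard against wrong paths could themselves serve as approximations. We therefore replace them by further copies, nested to depth $g$, so that the cost of being wrong accumulates in one objective.

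*Proof of Theorem 15(b).* We lock the graph $H_g$. Let $I$ be the set of pairs of conflicting option edges that lie in a common lock, so $|I|\leqq n^{g+2}$. We use words over the alphabet $\Lambda=\{1,\dots,L\}\times I$.

*Units.* For each word $w$ with $|w|<g$ there are

- copies $[w,j]$ with scale $2^{-|w|}\lambda^{j-1}$, for $j=1,\dots,L$, and
- a stub $[w,L+1]$ with nominal cost $2Z\cdot2^{-|w|}\lambda^L$ in objective 1.

For each word $w$ of length $g$ there is a stub $[w,1]$. The guards of the copy $[w,j]$ are $[w,j+1]$ and the units $[w(j,i),1]$ for $i\in I$. Here $w(j,i)$ is $w$ with the letter $(j,i)$ appended. Let $t$ be the end node of $[\emptyset,1]$, and let $y$ be the all-ones vector.

*Test objectives.* The *rank* of a copy $[w,j]$ is the pair $(|w|,j)$, and ranks are ordered lexicographically. There is one objective $(r,T)$ for each rank $r$ and each test $T$. In a copy of rank $r$,

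- the start edge costs $1$ in all objectives $(r',T)$ with $r'>r$;
- the last edge of the lock of $e$ costs $1$ in all objectives $(r,T)$ with $e\in T$.

*Word objectives.* There is one objective for each word in $\Lambda^g$. Let $\chi_w$ be the indicator vector of the words that begin with $w$. Let $\ell_w$ be the sum of $\chi_{w'}$ over all non-empty prefixes $w'$ of $w$. For $|w|<g$ put
$$\chi_{w,j}=\sum_{j'\geqq j}\ \sum_{i\in I}\chi_{w(j',i)},$$
so that $\chi_{w,1}=\chi_w$. The costs are as follows.

- The start edge of the copy $[w,j]$ costs $\ell_w+\chi_{w,j+1}$.
- An option edge of that copy costs the sum of $\chi_{w(j,i)}$ over all pairs $i\in I$ containing it.
- A stub $[w,1]$ with $|w|=g$ costs $g+1$ in objective $w$.

*Property 1.* There are at most $gL^g(|I|+1)^{g-1}$ copies, each with $|I|+1$ guards. The number of objectives is polynomial in $n$ and $L$, of a degree that depends only on $g$.

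*Property 2.* By Lemma 17, the key path of a copy costs $0$ in the test objectives of smaller rank and at most $1$ in the other test objectives. A guard is a stub or has larger rank than the copy it guards. So in the test objectives, its key path never costs more than the start edge of that copy.

A key path contains at most one edge of each pair in $I$. In the word objectives, the key path of the copy $[w,j]$ therefore costs at most
$$\ell_w+\chi_{w,j}.\tag{4}$$
In particular, the key path of $[\emptyset,1]$ has $z_1^R=2Z$ and certain costs $\leqq y$.

Let $q$ be a late path of $[w,j]$. The key path of $[w,j+1]$ costs no more than $q$. This follows from (3) for objective 1, and from (4) and the start edge of $[w,j]$ for the word objectives.

Let $q$ be a wrong path of $[w,j]$. It contains both edges of some pair $i\in I$. With $w'=w(j,i)$, its cost in the word objectives is at least
$$\ell_w+2\chi_{w'}=\ell_{w'}+\chi_{w'}.$$
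If $|w'|=g$, this vector has the entry $g+1$ in objective $w'$, so the stub $[w',1]$ costs no more than $q$. If $|w'|<g$, the vector is the bound (4) for the copy $[w',1]$. In objective 1, the key path of that copy costs $2^{-|w|}Z$, which is at most the cost of the start edge of $[w,j]$. So the assumption of Lemma 18 holds.

*Property 3.* A path to $t$ that starts with a stub has $z_1^R\geqq2Z\cdot2^{-g}\lambda^L$ or costs at least $g+1>\beta$ in a word objective. Any other path to $t$ runs through its first copy from source to sink. By Lemma 17 it costs at least $2^g\geqq g+1>\beta$ in a test objective.

Lemma 19 completes the proof. ∎

## 4 Conclusion

In this paper we have shown that, unless P = NP, the output-polynomial solvability of the multi-objective single-source shortest path problem does not extend to cardinality-constrained uncertainty. It does not extend to any other non-additive risk term either. It can be restored by adding the robust costs for all smaller budgets as objectives, at the price of a larger output. If the output is left unchanged and the certain objectives are kept exact, then under rETH the best attainable ratio is exponential in $|E|^{1\pm o(1)}$, already for five objectives.

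Three questions remain open:

- If all objectives may be approximated by the same factor and $k$ is unbounded, our bounds $|E|^{1-\varepsilon}$ and $|V|^{|E|}$ do not match.
- We do not know whether Theorem 15 follows from P ≠ NP alone. The costs in Lemma 16 grow exponentially with the number of locks on a path, which is why we keep that number constant.
- We have proved Theorem 15 for budget $1$ and for short intervals separately, but not for both restrictions at once.
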